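# Pattern formation using static feedback from few agents on graphs with small zero forcing number

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many agents must be measured in order to drive a multi-agent system with Laplacian dynamics to a given $\pm1$ pattern by a feedback without memory. For a connected undirected graph with $n$ vertices and zero forcing number $Z$, we show that at most $Z^2\exp(C\sqrt{\ln n})$ suitably chosen agents suffice, where $C$ is an absolute constant. The leaders are the measured agents and the agents at which the pattern is not in equilibrium. The size of the gains and the range of communication are unrestricted. On a path, $n^{o(1)}$ gains can thus form the alternating pattern although all $n$ open-loop modes are unstable. For paths with self-feedback coefficient $a\ge2$, we also prove that any such linear feedback involves $\Omega(\log n)$ agents, and that a single leader at an end must measure every agent. Two exact numerical examples are given.

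## 1 Introduction

In many multi-agent systems the agents interact on their own, and control can be applied to only a few of them. Li, Li, Liu and Hu (2025) formulated a pattern formation problem of this kind. The agents follow Laplacian dynamics, and the leaders have to bring the state to a multiple of a given sign vector. They solve the problem by an optimal feedback of the full state. They regard it as evident that the state of each agent has to enter the control law of some leader, and so they equip every leader with an observer of the entire system.

In this paper we ask whether that premise is true. If the controller has no memory, and hence no observer, how many agents have to be measured and controlled?

Classical results suggest that many are needed. A generic system with $n$ states, $m$ inputs and $q$ outputs can be stabilized by static output feedback if $mq>n$ (Wang, 1992), and generic stabilizability requires $mq\ge n$ (Byrnes and Anderson, 1984). On a path, $O(\sqrt n)$ agents suffice, because one can cut the path into $\sqrt n$ segments and let $\sqrt n$ further agents play the compensator of Brasch and Pearson (1970). We know of no published bound of smaller order for a path whose modes are all unstable.

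The contribution of this paper is as follows.

* On a connected graph with zero forcing number $Z$, it suffices to measure $Z^2\exp(C\sqrt{\ln n})$ agents, if they are added to the leaders and the gains and communication are unrestricted (Theorem 2). For bounded $Z$ this is smaller than every positive power of $n$.
* On a path with $a\ge2$ and one leader at an end, the premise is true, both for static feedback and for the integrator feedback of Li et al. (Theorem 3).
* On a path with $a\ge 2$, no placement of leaders and measurements allows a static linear feedback to involve fewer than $\log_8n-1$ agents (Theorem 4).

The construction draws on parametric shortest paths. Carstensen (1983), Mulmuley and Shah (2001) and Gajjar and Radhakrishnan (2019) built graphs with $k$ vertices whose shortest path changes $k^{\Omega(\log k)}$ times as a parameter varies. We borrow their recursion with mirrored layers, and from the last paper the use of quadratic costs to keep paths straight. Short representations of real-rooted polynomials are studied by García-Marco, Koiran and Tavenas (2015), and representations of size $n^{o(1)}$ in degree $n$ appear in the recent disproof of the $\tau$-conjecture for Newton polygons (arXiv:2612.49731).

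A feedback design has to meet two requirements at once. Every power of $s$ must occur in the characteristic polynomial. Also, the degrees of the building blocks must add up to exactly the degree of that polynomial, since an unused state of the plant may remain unstable. Meeting both is the main technical work here.

The paper is organized as follows. Section 2 formulates the problem. Section 3 treats chains of integrators, and Section 4 designs the control strategy on a graph. Section 5 proves the lower bounds, and Section 6 gives examples.

## 2 Problem formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $\mathcal V=\{1,\dots,n\}$, $n\ge2$, and Laplacian matrix $L$. Following Li et al. (2025), we consider
$$\dot x=Ax+Bu,\qquad A=-L+aI, \tag{1}$$
where $a\in\mathbf R$ and the columns of $B$ are the unit vectors $\varepsilon_i$, with $i$ in the leader set $\mathcal V_l$. A vector $\alpha\in\{\pm1\}^n$ and a constant $p_0>0$ define the pattern $\mathcal{SP}(\alpha)=\{p\alpha:|p|\ge p_0\}$.

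Let $\mathcal V_s$ be the set of measured agents and $x_s$ the vector of their states. A linear controller of order $\ell$ has the form
$$\dot\zeta=A_c\zeta+B_cx_s,\qquad u=C_c\zeta+Kx_s,\qquad \zeta\in\mathbf R^\ell. \tag{2}$$
It is *static* if $\ell=0$.

**Definition 1.** The controller (2) *forms the pattern* if the closed-loop matrix has a simple zero eigenvalue with an eigenvector whose $x$-part is $\alpha$, and all its other eigenvalues have negative real parts.

This is the property that Li et al. prove for their strategies. It implies $x(t)\to p\alpha$, where $p$ is a nonzero linear function of the initial state. It requires $\mathcal V_l$ to contain
$$\mathcal V_0=\{i:(A\alpha)_i\ne0\}.$$

Our bound involves the following graph parameter (AIM Work Group, 2008), which also governs strong structural controllability (cf. Monshizadeh, Zhang and Camlibel, 2014).

**Definition 2.** Mark some vertices. A marked vertex with exactly one unmarked neighbor may *force* that neighbor, which then becomes marked. The *zero forcing number* $Z$ is the least size of an initial set from which all vertices can be marked.

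**Example 1.** Paths have $Z=1$, cycles have $Z=2$, and a grid with $M$ rows has $Z\le M$. On a path with $a=4$ and $\alpha=(1,-1,1,\dots)^T$, the set $\mathcal V_0$ consists of the two ends, and all $n$ eigenvalues of $A$ are positive.

We design the controller in two steps.

**Step 1.** Stabilize a few chains of integrators of large total length by static feedback from their ends.

**Step 2.** Cut the graph into pieces that behave like such chains under high gain.

## 3 Static control of integrator chains

**Definition 3.** A list $(d_1,\dots,d_k)$ of positive integers is *stabilizable* if $\det(\operatorname{diag}(s^{d_1},\dots,s^{d_k})+K)$ is Hurwitz for some real matrix $K$.

Equivalently, $u=-Ky$ stabilizes the chains $y_i^{(d_i)}=u_i$. A concatenation of stabilizable lists is stabilizable. Splitting an entry into two positive parts also preserves stabilizability, because the two shorter chains can be connected in series.

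**Definition 4.** A *diagram* is a finite acyclic directed graph with a source and a sink, in which each edge has an integer *degree* $d_e\ge0$ and a real *cost* $w_e$. A *route* is a path from the source to the sink. Its degree and cost are the sums over its edges.

The diagram is *convex of order $N$* if the degrees of its routes are exactly $0,\dots,N$ and the least cost $c_D$ in degree $D$ satisfies $c_{D-1}+c_{D+1}>2c_D$ for $0<D<N$. It is *full* if one route contains all edges of positive degree.

**Lemma 1.** *The positive edge degrees of a full convex diagram form a stabilizable list.*

**Proof.** Let $f(s)=\sum_D f_Ds^D$ be the sum of $\epsilon^{\rm cost}s^{\rm degree}$ over all routes. As $\epsilon\downarrow0$, $f_D/\epsilon^{c_D}$ tends to a positive integer. Fix $\epsilon$ so small that $f_D^2>4f_{D-1}f_{D+1}$ for $0<D<N$. A polynomial with positive coefficients satisfying these inequalities has only negative real roots (Hutchinson, 1923).

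Number the edges of positive degree $e_1,\dots,e_k$ along the route containing them all, and let $d_i$ be their degrees. For $0\le i<j\le k+1$, let $\gamma_{ij}$ be the sum of $\epsilon^{\rm cost}$ over the paths of degree zero from the head of $e_i$ to the tail of $e_j$, multiplied by $\epsilon^{w_{e_j}}$ if $j\le k$. Here $i=0$ denotes the source and $j=k+1$ the sink. Since $\gamma_{i,i+1}>0$, the triangular system
$$y_j=\sum_{0\le i<j}\gamma_{ij}\xi_i\quad(1\le j\le k+1),\qquad y_{k+1}=0,$$
determines $\xi_0,\dots,\xi_k$ linearly from $y\in\mathbf C^k$. Write $(\xi_1,\dots,\xi_k)^T=-Ky$.

Suppose $(\operatorname{diag}(s^{d_i})+K)y=0$ with $y\ne0$. Then $\xi_i=s^{d_i}y_i$ for $i\ge1$. By acyclicity, every route meets the edges $e_i$ in increasing order. Forward substitution therefore gives $\xi_0\ne0$ and $f(s)\xi_0=0$. Thus $s<0$. ∎

We build convex diagrams by superposing two scales of cost. Suppose that the edges carry a *toll* $\theta_e$ besides $w_e$, and that for some convex function $\Psi$ every route of degree $D$ has toll at least $\Psi(D)$. Call a route *tight* if equality holds. Suppose further that:

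* no route has degree above $N'$, and each of $0,\dots,N'$ is the degree of a tight route;
* the least cost $c_D$ of a tight route of degree $D$ has positive second difference wherever the second difference of $\Psi$ vanishes.

For large $\Lambda$, the least value of $\Lambda\theta+w$ in degree $D$ is then $\Lambda\Psi(D)+c_D$, and these new costs make the diagram convex of order $N'$. We refer to this argument as *superposition*.

In the next two lemmas we use the convex function
$$\Psi_N(Nj+d)=jd+N\binom j2\qquad(j\in\mathbf Z,\ 0\le d\le N),$$
where $\binom j2=j(j-1)/2$. Its corners are the multiples of $N$. In a convex diagram of order $N$ we may arrange $c_0=c_N$ by adding a fixed multiple of $d_e$ to each $w_e$. The sequence $c_{D\bmod N}$ then has positive second difference away from those corners.

A *layered* diagram has vertex layers $0,\dots,h$ and no parallel edges, and its $i$th edge layer joins vertex layers $i-1$ and $i$. Its routes may start anywhere in layer $0$ and end anywhere in layer $h$.

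**Lemma 2.** *For each $k\ge0$ there is a layered convex diagram $\mathcal D_k$ with $h_k=3^k$ edge layers, at most $W_k=3\cdot160^k$ vertices per layer, and order $N_k=2\prod_{i<k}(3W_i)$. If $\bar d_i$ is the largest degree in edge layer $i$, then*
$$\sum_i\bar d_i\le N_k. \tag{3}$$

**Proof.** We use induction and drop the index $k$. Note that $2h$ divides $N$. We also maintain vertex functions $\phi,\psi$ such that
$$d_e=\phi(\text{tail of }e)+\psi(\text{head of }e),\qquad |\phi|,|\psi|\le3N/h. \tag{4}$$
For $k=0$, join one vertex to three others by edges of degrees $0,1,2$ and costs $0,1,4$.

For the inductive step, put $\nu=N/(2h)$ and number the vertices of each layer within $\{0,\dots,W-1\}$. Replace each vertex layer by the pairs $(y,\rho)$, with $0\le y<4W$ and $\rho\in\mathbf Z/40\mathbf Z$. Replace each edge layer by three layers
$$(y+j,\rho)\longrightarrow(y,\rho)\longrightarrow(y',\rho)\longrightarrow(y'+j',\rho).$$
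The middle edge is a copy of an old edge $y\to y'$, with its old degree and cost and with toll zero. The *digits* $j,j'$ range over the integers in $[0,3W)$ that are congruent to $\rho$. The first edge has *share* $z=\phi(y)$, and the third has share $z=\psi(y')$. An edge with digit $j$ and share $z$ has degree $\nu j$, cost zero and toll $jz+\nu\binom j2$.

A new route has $2h$ digits $j_l$, all congruent modulo $40$, with shares $|z_l|\le6\nu$. It uses one old edge from each layer. These edges need not form a path, but by (3) and (4) their total degree $d=\sum_lz_l$ lies in $[0,N]$. The route has degree $D=d+\nu\sum_l j_l\le3WN$.

If all digits equal $j$, the old edges form a route and the toll is $\Psi_N(D)$. Every old route and every $j\in[0,3W)$ arise in this way. We claim that all other routes have larger toll. Put $t_l=j_l-\lfloor D/N\rfloor$. Direct calculation gives
$$\text{toll}-\Psi_N(D)=\sum_lF_l(t_l),\qquad F_l(t)=t\Big(z_l+\frac\nu2(t-1)\Big).$$
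If all $|t_l|\ge14$, every term is positive. Otherwise some $t_l$, say $t_*$, satisfies $|t_*|\le13$. Since $0\le d\le N$ and $t_*$ is an integer,
$$\sum_lF_l(t_*)=t_*d+N\binom{t_*}2\ge0.$$
For $t_l\ne t_*$ we have $|t_l-t_*|\ge40$ and $|2t_*-1|\le27$. Hence
$$F_l(t_l)-F_l(t_*)=(t_l-t_*)\Big(z_l+\frac\nu2(t_l+t_*-1)\Big)>0.$$
This proves the claim, and superposition gives a convex diagram of order $3WN$.

The new diagram has $3h$ edge layers and at most $160W$ vertices per layer. Its layer maxima add up to at most $N+2h\nu(3W-1)=3WN$, which is (3). The degree of a digit edge is $\nu$ times a difference of vertex numbers, and $4W\nu\le3(3WN)/(3h)$. Thus (4) persists. ∎

The diagram $\mathcal D_k$ is far from full, since a route uses only one edge in each layer. We next reuse its edges many times. Fix $\mathcal D=\mathcal D_k$, which has at most $E=hW^2$ edges, and an integer $b\ge2$. Put $X=hb$ and $R=hb^2$. We define a diagram $\mathcal H$ with three kinds of edges.

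* **Lines.** There is an input line $P_0\to\dots\to P_{R-1}$ and an output line $P'_{R-1}\to\dots\to P'_0$. Their edges have degree $N/2$. The source is $P_0$ and the sink is $P_0'$.
* **Elements.** For each edge $e$ of $\mathcal D$, each $0\le y<2X$ and each $\rho\in\mathbf Z/200\mathbf Z$, there is an edge $(e,y,\rho)$ of degree $d_e$. These edges are vertex-disjoint, and there are at most $400EX$ of them.
* **Links.** Write each label $\tau\in[0,R)$ as $\tau=Xv+\xi$ with $0\le\xi<X$. For $e$ in layer $i$, put $e^\tau=(e,\xi+iv,v\bmod200)$. Links of degree zero and label $\tau$ join $P_\tau$ to $e^\tau$ for $e$ in layer $1$, join $e^\tau$ to $f^\tau$ whenever $f$ follows $e$ in $\mathcal D$, and join $e^\tau$ to $P'_\tau$ for $e$ in layer $h$.

**Lemma 3.** *There are costs, vanishing outside the links, for which $\mathcal H$ is convex of order $RN$.*

**Proof.** A link of label $\tau$ entering $e^\tau$ receives cost $w_e$ and toll $\tau d_e$. We then add to the tolls of the first, the intermediate and the last links, respectively,
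$$\frac N2\binom\tau2+NX\big((h-1)v^2+2v(\xi+v)\big),\qquad NXv^2,\qquad\frac N2\binom\tau2-2NXv(\xi+hv).$$
All other costs and tolls are zero.

Consider a route with link labels $\tau_i=Xv_i+\xi_i$, $0\le i\le h$, and elements $(e_i,y_i,\rho)$, $1\le i\le h$. The edges $e_i$ form a route of $\mathcal D$, of some degree $d\le N$. All $v_i$ are congruent modulo $200$, and
$$y_i=\xi_{i-1}+iv_{i-1}=\xi_i+iv_i.$$
Hence $y_{i+1}-y_i=v_i$ and $\tau_i-\tau_{i-1}=(X-i)(v_i-v_{i-1})$. In particular $\bar\tau=(\tau_0+\tau_h)/2$ is an integer. The route has degree $D=N\bar\tau+d\le RN$, and
$$\text{toll}-\Psi_N(D)=\sum_{i=1}^h(\tau_{i-1}-\bar\tau)d_{e_i}+\frac N8(\tau_0-\tau_h)^2+NX\Big(\sum_{i=1}^{h-1}(v_i-v_0)^2+2(v_0-v_h)y_h\Big). \tag{5}$$

Let $\mu=\max_{i<h}|v_i-v_0|$ and $\mu'=|v_h-v_0|$. If both vanish, all labels agree and the route is tight. Otherwise we use
$$|\tau_{i-1}-\bar\tau|\le2X(\mu+\mu'),\qquad|\tau_0-\tau_h|\ge X\mu'/2,\qquad0\le y_h<2X.$$
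They show that (5) is at least
$$NX\mu(\mu-2)+NX^2\mu'(\mu'/32-6).$$
This is positive, because $\mu$ and $\mu'$ are multiples of $200$ and are not both zero. Thus the tight routes correspond to the pairs of a label and a route of $\mathcal D$. Superposition completes the proof. ∎

The total degree of the lines grows like $b^2$, and that of the elements only like $b$. The elements are therefore short enough to be absorbed by a smaller full diagram.

A *stem* of a diagram is a path from the source whose edges have positive degree and zero cost, and whose vertices are entered by no other edges.

**Lemma 4.** *Let $\mathcal F$ be a full convex diagram of order $n'$ with a stem of degree at least $1200NEX$. Then there is a full convex diagram of order $n'+RN+1$ with a stem of degree $(R-1)N/2$. It has at most $800EX+2R$ more edges of positive degree than $\mathcal F$.*

**Proof.** List the elements of $\mathcal H$ of positive degree in nondecreasing order of layer. After subdividing edges, lay them out in this order as subpaths of the stem of $\mathcal F$, each preceded by a gap of degree $N+1$. They fit because $2N+1\le3N$. Identify each of these elements with its subpath. Both have cost zero.

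Identify the source of $\mathcal F$ with $P_{R-1}$. Join the sink of $\mathcal F$ to $P'_{R-1}$ by an edge of degree $N+1$ and cost $w_*$. Call an edge of $\mathcal F$ *private* if it lies in no element.

The union is acyclic. Indeed, edges of $\mathcal F$ never return to the stem, the stem does not decrease the layer, and links increase it. The union is also full. One follows the input line, the route of $\mathcal F$ that contains all its edges of positive degree, the joining edge and the output line. This route has degree $n'+RN+1$.

Define a potential $\pi$ on the lines by
$$\pi(P_\tau)=-(R-1-\tau)N/2,\qquad\pi(P'_\tau)=N+1+(R-1-\tau)N/2.$$
At the tail of an element of layer $i$, put $\pi=\bar d_1+\dots+\bar d_{i-1}+i/(h+1)$, and let $\pi$ increase by the degree along the element. By (3), $0<\pi<N+1$ on all elements. Interpolate linearly with respect to degree along the gaps, and put $\pi=0$ at the remaining vertices of $\mathcal F$.

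The quantity $\sigma_e=d_e+\pi(\text{tail})-\pi(\text{head})$ has the following signs.

* It is zero on the lines, the elements and the joining edge.
* It is negative on the links.
* It is nonnegative on private edges, and positive on those that touch an element. Indeed, $\pi$ changes by less than $N+1$ across a gap, and every other private edge goes from $\pi\ge0$ to $\pi=0$.

Along a route of degree $D$ we have $\sum\sigma_e=D-RN-1$. With $\theta_e=\max(\sigma_e,0)$, the toll is therefore at least $\Psi(D)=\max(0,D-RN-1)$.

For $D\ge RN+1$, a route is tight exactly when it uses no link. It then consists of the two lines, the joining edge and a route of $\mathcal F$.

For $D\le RN$, a tight route uses a link and has toll zero. A maximal stretch of private edges in it cannot touch an element. Such a stretch would thus run from the source to the sink of $\mathcal F$, leaving no place for a link. Hence there are no private edges, and the tight routes in this range are exactly the routes of $\mathcal H$.

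The least costs of tight routes are therefore strictly convex in each of the two ranges. Their second difference at $RN$ is positive for large $w_*$, and $RN+1$ is the corner of $\Psi$. Superposition gives convexity. The input line keeps cost zero and is the required stem. Each element causes at most two subdivisions, which gives the edge count. ∎

**Theorem 1.** *There is an absolute constant $C_0$ such that the following hold with $S(n)=\lfloor\exp(C_0\sqrt{\ln n})\rfloor$.*

*(a) Every integer $n\ge1$ is the sum of a stabilizable list with at most $S(n)$ entries.*

*(b) A list with sum at most $n$ is stabilizable if, for each entry $d\ge2$, the entries smaller than $d$ add up to at least $S(n)d$.*

**Proof.** (a) At level $k$, take $b_k=b_*^{k+2}$, where the integer $b_*$ is so large that $b_*^{k+1}\ge43200\,W_kE_{k+1}$ for all $k\ge0$. This is possible because $W_k$ and $E_k$ grow geometrically. Then
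$$(R_k-1)N_k/2\ \ge\ h_kb_k^2N_k/4\ \ge\ 1200N_{k+1}E_{k+1}X_{k+1}.$$
Let $\mathcal F_0$ be a stem of $1200N_0E_0X_0$ edges of degree one, whose $j$th vertex, $j\ge0$, is joined to the sink by an edge of degree zero and cost $j^2$. It is full and convex. By the displayed inequality, Lemma 4 can be applied indefinitely.

We obtain full convex diagrams $\mathcal F_k$ with $e^{O(k+1)}$ edges of positive degree and with orders $n_{k+1}=n_k+R_kN_k+1$. Thus
$$n_{k+1}\ge N_k\ge160^{k(k-1)/2},\qquad n_{k+1}/n_k=e^{O(k+1)}.$$
Expand $n\ge2$ greedily as a sum of the numbers $n_k$ and a remainder below $n_0$. Only indices $k=O(\sqrt{\ln n})$ occur, each fewer than $n_{k+1}/n_k$ times. Concatenate the lists given by Lemma 1, and use entries equal to one for the remainder. The case $n=1$ is trivial.

(b) By (a), there is a stabilizable list with the same sum and at most $S(n)$ entries. Regard its entries as capacities of bins, and insert the given entries in nonincreasing order. When an entry $d\ge2$ is inserted, the total free capacity is at least $S(n)d$, so some bin has room. An entry equal to one always fits. In the end every bin is exactly full. Hence the given list arises from a stabilizable one by splitting entries. ∎

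**Remark 1.** The exponent $\sqrt{\ln n}$ is optimal for convex diagrams. A diagram with $k$ edges of positive degree can be reduced to $2k+2$ vertices by keeping the cheapest paths of degree zero. If it is convex of order $n$, then $\min_D(c_D-\lambda D)$ has $n+1$ linear pieces. Gusfield's bound states that the parametric shortest path cost on $k'$ vertices has at most $(k')^{\log_2k'+O(1)}$ pieces (cf. Gajjar and Radhakrishnan, 2019). Hence $\ln n=O(\ln^2k)$. This argument does not apply to arbitrary feedback matrices.

## 4 The static control strategy

Fix an initial set of $Z$ vertices and a sequence of forces $i_t\to j_t$, $1\le t\le n-Z$, that marks the whole graph. The forces form $Z$ disjoint chains. Let $\Sigma_t$ be the set of vertices that are marked but have not yet forced after step $t$. Then $|\Sigma_t|=Z$.

For $t\le t'$, the *piece* $\mathcal P(t,t')$ consists of the vertices that are marked after step $t$ and force no later than step $t'$. Given times $0=t_0<\dots<t_Q=n-Z$, the pieces $\mathcal P(t_{k-1},t_k)$ partition the complement of $\Sigma=\bigcup_k\Sigma_{t_k}$. No edge joins two of these pieces, because all neighbors of a vertex are marked once it has forced.

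A piece $\mathcal P$ meets each chain in a possibly empty stretch of consecutive vertices. The first vertices of these stretches form its *input set* $\mathcal I$, and the last ones its *output set* $\mathcal O$. Thus $|\mathcal I|=|\mathcal O|\le Z$. With $A_{\mathcal P}$ the principal submatrix of $A$ on $\mathcal P$, put
$$M=sI-A_{\mathcal P},\qquad\Phi=M^{-1},\qquad G=\Phi_{\mathcal O,\mathcal I}.$$
The degree of a rational function is that of its numerator minus that of its denominator. The degree of a matrix is the largest degree of an entry. We call $\deg G^{-1}$ the *depth* of the piece. An empty piece has depth $0$, and a single vertex has depth $1$.

**Lemma 5.** *For a nonempty piece $\mathcal P(t,t')$, we have $\det G=\pm1/\det M$. If $t'<n-Z$, the depth of $\mathcal P(t,t'+1)$ is at most twice that of $\mathcal P(t,t')$.*

**Proof.** Let $T=M_{\mathcal I^c,\mathcal O^c}$. Its rows are the vertices $j_k$, and its columns the vertices $i_k$, of the forces inside the piece. The forcing rule shows that the entry $(j_l,i_k)$ vanishes for $l>k$, and it equals $-1$ for $l=k$. So $\det T=\pm1$, and Jacobi's identity for complementary minors gives the first claim.

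By block inversion,
$$G^{-1}=M_{\mathcal I,\mathcal O}-M_{\mathcal I,\mathcal O^c}T^{-1}M_{\mathcal I^c,\mathcal O},\qquad T^{-1}=\Phi_{\mathcal O^c,\mathcal I^c}-\Phi_{\mathcal O^c,\mathcal I}G^{-1}\Phi_{\mathcal O,\mathcal I^c}.$$
Here $\deg M=1$, $\deg\Phi=-1$, and $T^{-1}$ is polynomial. Hence the depth equals $\deg T^{-1}+2$, with the convention $\deg T^{-1}=-1$ if $T$ is empty.

Increasing $t'$ by one adds at most one vertex and at most one internal force. If a force is added, the new matrix $T'$ is $T$ bordered by a column $\beta$, a row $\gamma$ and a corner entry, all of degree at most one. The Schur complement of $T$ in $T'$ is $\pm1$, so
$$T'^{-1}=\begin{bmatrix}T^{-1}&0\\0&0\end{bmatrix}\pm\begin{bmatrix}T^{-1}\beta\\-1\end{bmatrix}\begin{bmatrix}\gamma T^{-1}&-1\end{bmatrix}.$$
Thus $\deg T'^{-1}+2\le2(\deg T^{-1}+2)$. ∎

Apply Gaussian elimination to $G$, always choosing as pivot an entry of largest degree in the current Schur complement. Let the pivots have degrees $-\delta_1,-\delta_2,\dots$. A Schur complement has degree at most that of the preceding pivot, so $1\le\delta_1\le\delta_2\le\cdots$. We call this sequence the *queue* of the piece.

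The queue has at most $Z$ entries, and by Lemma 5 their sum is $|\mathcal P|$. The unit triangular factors of the elimination and their inverses are proper. Hence the last entry of the queue is the depth.

A *round* deletes the first entries of some of the queues. The next lemma uses the standard separation of time scales under high gain (cf. Saberi and Sannuti, 1989).

**Lemma 6.** *Suppose that the queues of several pieces can be emptied by rounds, each of which deletes a stabilizable list. Then a static feedback from the outputs to the inputs of these pieces stabilizes $\bigoplus A_{\mathcal P}$.*

**Proof.** At any stage, let $G$ be the direct sum of the current Schur complements, and let $n_G$ be the sum of the remaining entries. We prove by backward induction that for every $\eta>0$ there is a real $K$ such that $\det(I+KG)$ has at least $n_G$ zeros in $\operatorname{Re}s<-\eta$, counted with multiplicity. This is trivial when nothing remains.

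Let the next round delete $(d_1,\dots,d_k)$, and let $K_0$ stabilize this list. Permute rows and columns so that the pivots of the round form the leading block $G_{11}=\operatorname{diag}(g_i)$, where $g_i\sim\gamma_is^{-d_i}$ at infinity. Such permutations can be absorbed in $K$.

By the pivot rule, $E_1=G_{11}^{-1}G_{12}$ and $E_2=G_{21}G_{11}^{-1}$ are proper. The matrix of the next stage is the strictly proper Schur complement $G'$. Enlarge $\eta$ so that $G_{11}^{\pm1}$, $E_1$, $E_2$ and $G'$ have no poles in $\operatorname{Re}s<-\eta$. Take $K'$ for $G'$ from the induction hypothesis.

Put $\Omega=\operatorname{diag}(\omega^{d_i}/\gamma_i)$ and $K=\operatorname{diag}(\Omega K_0,K')$. Block row and column operations give
$$\det(I+KG)=\det(\Omega G_{11})\,\Delta_\omega,\qquad\Delta_\omega=\det\begin{bmatrix}\Omega^{-1}G_{11}^{-1}+K_0&-\Omega^{-1}E_1\\K'E_2&I+K'G'\end{bmatrix}.$$
As $\omega\to\infty$,
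$$\Delta_\omega(s)\to\det K_0\,\det(I+K'G'(s)),\qquad\Delta_\omega(\omega s)\to\det(\operatorname{diag}(s^{d_i})+K_0).$$
The convergence is locally uniform in $\operatorname{Re}s<-\eta$ and in $\operatorname{Re}s<0$, respectively. Also $\det K_0\ne0$, as it is the constant term of a Hurwitz polynomial. By Rouché's theorem, for large $\omega$ there are $n_{G'}$ bounded zeros and $\sum d_i$ zeros of order $\omega$, all in $\operatorname{Re}s<-\eta$. This completes the induction.

At the initial stage, the closed-loop characteristic polynomial is $\det(I+KG)\prod\det(sI-A_{\mathcal P})$. Its degree is $n_G$, so it is Hurwitz. ∎

We now prove the main result.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\mathcal G$ be a connected graph with $n\ge2$ vertices and zero forcing number $Z$. For all $a\in\mathbf R$ and $\alpha\in\{\pm1\}^n$, there is a set $\mathcal V_s$ with*
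$$|\mathcal V_s|\le Z^2\exp(C\sqrt{\ln n})$$
*and a static controller with leader set $\mathcal V_l=\mathcal V_0\cup\mathcal V_s$ that forms the pattern. For some fixed $r\in\mathcal V_s$, every solution satisfies $x(t)\to\alpha_rx_r(0)\alpha$. This limit lies in $\mathcal{SP}(\alpha)$ if $|x_r(0)|\ge p_0$.*

**Proof.** Put $S=S(n)$, $\bar J=\lfloor\log_2n\rfloor+2$ and $H=4SZ\bar J$.

We first choose the pieces, starting from time $0$. For $k=0,1,\dots$ in turn, cut off $H$ pieces of *class* $k$, each by advancing the time until the depth first reaches $2^k$. By Lemma 5, that depth lies in $[2^k,2^{k+1})$. Stop when the forces run out, say in class $J$, whose last piece may have smaller depth. Depths are at most $n$, so $J+1\le\bar J$.

We next empty the queues. For $k=0,\dots,J$ in turn, use at most $Z-1$ rounds to reduce every nonempty queue of class $k$ to its last entry. In each of these rounds, also delete the only remaining entry from $4S$ queues of every class $l<k$. By the choice of $H$, at least $4S$ queues of every class $l<J$ survive. One final round deletes everything that is left.

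Each round satisfies the condition of Theorem 1(b). Indeed, a deleted entry $d\ge2$ lies in some interval $[2^{l+1},2^{l+2})$. The same round deletes at least $4S$ entries in $[2^l,2^{l+1})$, and their sum exceeds $Sd$. Lemma 6 therefore gives a feedback that makes the principal submatrix on $\mathcal V\setminus\Sigma$ Hurwitz.

Let $\mathcal V_s$ consist of $\Sigma$, the vertex $j_1$, and all inputs and outputs of the pieces. Then
$$|\mathcal V_s|\le Z+1+3ZH\bar J=O(Z^2S\ln^2n),$$
which gives the stated bound.

Let $r=i_1\in\Sigma_0$. Add the feedback $-\omega x_i$ at each $i\in\Sigma\setminus\{r\}$. For large $\omega$, the principal submatrix on $\mathcal V\setminus\{r\}$ is Hurwitz, as a block diagonal Lyapunov matrix shows. All neighbors of $r$ lie in $\Sigma_0\cup\{j_1\}$, so feedback can cancel row $r$. We have thus found a matrix $F$ supported on $\mathcal V_s\times\mathcal V_s$ such that $A+F$ has zero $r$th row and becomes Hurwitz when row and column $r$ are deleted.

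Finally, put
$$\widetilde A=(A+F)(I-\alpha_r\alpha\varepsilon_r^T).$$
The matrix $\widetilde A-A=F-\alpha_r(A+F)\alpha\varepsilon_r^T$ is supported on $(\mathcal V_0\cup\mathcal V_s)\times\mathcal V_s$. So $\widetilde A$ is the closed-loop matrix of an admissible static controller.

Its $r$th row is zero, and it differs from $A+F$ only in column $r$. Hence zero is a simple eigenvalue and all others have negative real parts. Since $\widetilde A\alpha=0$ and $x_r$ is constant, the limit is $\alpha_rx_r(0)\alpha$. ∎

Theorem 2 shows that the agents outside $\mathcal V_s$ need be neither measured nor estimated. For stripes on a grid, the running example of Li et al., the factor $Z^2$ can be improved.

**Corollary 1.** *Consider a grid with $M$ rows and $N\ge2$ columns, with $a=4$ and columns of alternating sign. A static controller with at most $M(2+\exp(C\sqrt{\ln N}))$ leaders forms the pattern. Each leader reads at most $\exp(C\sqrt{\ln N})$ states, all of leaders in its own row. At least $2M$ leaders are necessary.*

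**Proof.** Apply Theorem 2 to the path of Example 1 with $N$ agents, and use the same feedback in every row. The closed-loop matrix is $\widetilde A\otimes I_M-I_N\otimes L_M$, where $L_M$ is the Laplacian matrix of a column. Its eigenvalues are the differences of those of $\widetilde A$ and $L_M$. So zero is simple, with the stripe vector as eigenvector, and all other eigenvalues have negative real parts. The two outer columns form $\mathcal V_0$. ∎

**Remark 2.** Some dependence on the graph is unavoidable. On the complete graph with $a>n$, the matrix $A$ has a positive eigenvalue of multiplicity $n-1$, so at least $n-1$ agents must be measured.

## 5 Lower bounds on the information used

Throughout this section we make the following assumption.

**Assumption 1.** The graph $\mathcal G$ is the path $1,2,\dots,n$, and $a\ge2$.

Substitute $s=a-2+z+z^{-1}$. The matrix $sI-A$ is tridiagonal with off-diagonal entries $-1$. Its diagonal entries are $z+z^{-1}$, reduced by one at the two ends. Put
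$$U_k=\frac{z^{k+1}-z^{-k-1}}{z-z^{-1}},\qquad V_k=U_k-U_{k-1}=\frac{z^{k+1}+z^{-k}}{z+1}.$$
The principal minor on an interval of $k$ agents is $U_k$, $V_k$ or $V_k-V_{k-1}$, according as the interval contains zero, one or two ends of the path.

**Lemma 7.** *Under Assumption 1, let $\chi$ be the closed-loop characteristic polynomial, of degree $n'=n+\ell$, of a controller that forms a pattern. Then the monic polynomial $g(z)=z^{n'}\chi(a-2+z+z^{-1})$ is Hurwitz, or is $z^2+1$ times a Hurwitz polynomial.*

**Proof.** We have $g=\prod_i(z^2+(a-2-s_i)z+1)$, where the $s_i$ are the roots of $\chi$. The real parts of $z$ and $z+z^{-1}$ have the same sign. So the roots of each factor lie in the open left half-plane, except for the single factor with $s_i=0$ when $a=2$. ∎

**Theorem 3.** *Under Assumption 1, let agent $1$ be the only leader. Suppose that a pattern is formed by $u=\sum_jk_jx_j$, or by the integrator feedback $\dot u=\kappa u+\sum_jk_jx_j$. Then $k_j<0$ for every $j$.*

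**Proof.** Write $\chi=\sum_{k=0}^{n'}\eta_kV_k$. Then
$$(z+1)g(z)=\sum_k\eta_k\big(z^{n'+k+1}+z^{n'-k}\big).$$
By Lemma 7, all coefficients on the left are positive. Hence all $\eta_k>0$.

The transfer function from $u$ to $x_j$ is $V_{n-j}/(V_n-V_{n-1})$. In the static case,
$$\chi=V_n-V_{n-1}-\sum_jk_jV_{n-j}.$$
Thus $k_1=-1-\eta_{n-1}$, and $k_j=-\eta_{n-j}$ for $j\ge2$.

In the integrator case,
$$\chi=(s-\kappa)(V_n-V_{n-1})-\sum_jk_jV_{n-j}.$$
Using $(z+z^{-1})V_k=V_{k+1}+V_{k-1}$, we find $k_1=-\eta_n-\eta_{n-1}$, $k_2=-1-\eta_{n-2}$, and $k_j=-\eta_{n-j}$ for $j\ge3$. ∎

For arbitrary positions of the leaders, we count monomials. The passage from complex roots to real roots in the next proof is a classical device (cf. Hrubeš, 2013).

**Theorem 4.** *Under Assumption 1, suppose that a linear controller of order $\ell$ with $m$ leaders and $q$ measured agents forms a pattern. Then*
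$$n<(2\ell+1)\,2^{\min(m,q)+3}\binom{m+q}m.$$
*In particular, a static controller needs $\max(m,q)>\log_8n-1$.*

**Proof.** Put $r=\min(m,q)$. By the Hermite–Biehler theorem, the even part of a Hurwitz polynomial of degree $2k$ has $k$ negative roots as a polynomial in $z^2$. By Lemma 7, the even part of $(z^2-1)^{r+1}g(z)$ thus has at least $n'$ negative roots in $z^2$, counted with multiplicity. By Descartes' rule of signs, it has more than $n$ monomials.

We now bound the number of monomials from above. Let $K(s)$ be the transfer matrix of the controller. Expansion of the closed-loop determinant gives
$$\chi=\sum_{\mathcal I,\mathcal J}\pm\det(sI-A_c)\,\det K_{\mathcal I,\mathcal J}(s)\,\det(sI-A)_{\mathcal I^c,\mathcal J^c}.$$
The sum runs over the $\binom{m+q}m$ pairs $\mathcal I\subseteq\mathcal V_l$, $\mathcal J\subseteq\mathcal V_s$ of equal size. The product of the first two determinants is the determinant of a system matrix of the controller. It is a polynomial in $s$ of degree at most $\ell$, and so has at most $2\ell+1$ monomials in $z$.

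In the third determinant, list the remaining rows and columns in increasing order. Wherever the $t$th row index differs from the $t$th column index, tridiagonality splits off a $1\times1$ block equal to $0$ or $-1$. The indices at which they agree form at most $r+1$ intervals, since an element of $\mathcal I$ lies between any two consecutive intervals.

So the third determinant is zero or, up to sign, a product of at most $r+1$ principal minors on disjoint intervals. After multiplication by $z-z^{-1}$, such a minor has at most two, four or six monomials, according as it contains zero, one or two ends. Thus $(z-z^{-1})^{r+1}$ times the third determinant has at most $2^{r+3}$ monomials.

Comparing the two counts proves the inequality. For $\ell=0$, its right side is at most $8^{\max(m,q)+1}$. ∎

## 6 Numerical examples

We first illustrate Theorem 3. Take the path with $n=3$, $a=2$ and $\alpha=(1,1,-1)^T$, so that $\mathcal V_0=\{1\}$. Here
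$$s(s+1)^2=V_3+3V_2+6V_1+8V_0.$$
Hence $u=-4x_1-6x_2-8x_3$ gives the eigenvalues $0,-1,-1$, and $\alpha$ lies in the kernel of the closed-loop matrix. By Theorem 3, no other choice of the stable eigenvalues removes a gain.

Next take the $7\times7$ grid with $a=4$ and alternating stripes. In each row, put $e_i=x_i-(-1)^{i-1}x_1$. Choose the controls of all agents except the sixth so that, apart from the coupling between rows,
$$\begin{aligned}
&\dot x_1=0,\qquad\dot e_2=e_3,\qquad\dot e_3=e_4,\qquad\dot e_4=e_7-102e_2-33e_3-8e_4,\\
&\dot e_5=e_6-e_2-210e_3-285e_4,\qquad\dot e_6=e_5+2e_6+e_7,\qquad\dot e_7=e_6.
\end{aligned}$$
The equation for $e_6$ is the uncontrolled one. Every occurrence of $x_6$ comes from (1), so no control uses $x_6$. The characteristic polynomial of the variables $e_i$ is
$$(s^3+8s^2+33s+102)(s^3-2s^2-2s)+285s^2+210s+1=(s+1)^6.$$
As in Corollary 1, the stripes are formed, although the sixth column is neither controlled nor measured. This example shows only the simplest mechanism, in which some agents act as a compensator for others. The constants in Section 3 are large, and that construction saves agents only for very large $n$.

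## 7 Concluding remarks

In this paper, we examined whether pattern formation by leaders requires the state of every agent. It does for static or single-integrator feedback at one end of a path with $a\ge2$. When leaders may be added at chosen positions, static feedback from $Z^2\exp(C\sqrt{\ln n})$ agents suffices on every connected graph.

The result concerns information only. The gains are very large, measurements travel between nonadjacent leaders, and no performance index is optimized. Large control effort is to be expected when few inputs act on many unstable modes (cf. Summers and Ruths, 2017).

We have not determined the exact minimum. For the alternating pattern on a path with $a=4$, the least number of agents involved in a static linear controller lies between $\log_8n-1$ and $2+\exp(C\sqrt{\ln n})$. By Remark 1, an upper bound $\exp(o(\sqrt{\ln n}))$ would require a design that does not come from convex diagrams.
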